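# Aggregating Many Binary Labels: On Statistical Versus Computational Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal rankings from multiple binary labels are built from the class-probability functions of those labels. In practice, one sees only about one noisy label per instance and annotator. How accurately can an *efficient* algorithm recover the underlying probabilities? We study this question for $n$ instances and $n$ annotators in the standard permutation-based model, which also covers strong stochastic transitivity. The minimax squared error is $\tilde\Theta(n)$, while the best published polynomial-time bound is $\tilde O(n^{7/6})$. We give a polynomial-time estimator with error $\tilde O(n^{41/40})$. The same estimator is minimax optimal, up to logarithms, in every $\ell_p$ loss with $p\ge 5/2$. In the low-degree model of computation, we show that the threshold $5/2$ is exact, and that the squared-error exponent cannot go below $87/86$.

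## 1 Introduction

Suppose that several annotators attach binary labels to a set of instances. Lukasik et al. (2025) compared two ways of turning such labels into a ranking, *loss aggregation* and *label aggregation*. For suitable costs, the Bayes-optimal scorers of both are weighted sums of the annotators' class-probability functions. That analysis takes these functions as known, whereas a practitioner must infer them from the labels.

The standard nonparametric model for this task assumes only that the probabilities are monotone in an unknown order of the instances and an unknown order of the annotators. Its counterpart for pairwise comparisons is *strong stochastic transitivity* (SST). The minimax rate is known (Shah et al., 2017), but no efficient method is known to attain it, and a computational gap has long been conjectured (Flammarion et al., 2019; Mao et al., 2020; Carpentier and Verzelen, 2025). This raises the question: *what is the price of efficiency, and for which losses must it be paid?*

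| Method | Squared error |
|---|---|
| Rank by summed labels, then isotonic regression (Chatterjee and Mukherjee, 2019) | $n^{3/2}$ |
| Mao et al. (2020) | $n^{5/4}$ |
| Liu and Moitra (2020); Pilliat et al. (2024) | $n^{7/6}$ |
| **Theorem 3.1** | $n^{41/40}$ |
| **Low-degree barrier, Theorem 5.1** | $n^{87/86}$ |
| Minimax rate | $n$ |

*Table 1: Rates for an $n\times n$ matrix, up to factors $n^{o(1)}$.*

Our contributions are as follows (cf. Table 1).

1. We give a polynomial-time estimator with squared error $\tilde O(n^{41/40})$ (§3, §4).
2. We show that it attains the minimax $\ell_p$ rate for all $p\ge5/2$, and that this is low-degree hard for all $2\le p<5/2$ (§3, §5).
3. We prove a low-degree barrier at $n^{87/86}$. This places the exponent of efficient estimation between $1.011$ and $1.025$ (§5).

The upper bounds are unconditional. The lower bounds are theorems about low-degree polynomials, and are evidence rather than proof of hardness for general algorithms.

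## 2 Background and Notation

We write $A\lesssim B$ if $A\le B\log^{O(1)}n$. We write $A\gg B$ if $A/B$ exceeds a sufficiently large power of $\log n$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, while $\|\cdot\|_p$ is entrywise. Vector inequalities are coordinatewise, and a *chain* is a totally ordered set of vectors. Throughout, $n$ is sufficiently large.

We use the low-degree framework (Hopkins, 2018) in the following form.

**Definition 2.1.** An estimation guarantee is *low-degree hard* if there are $c>0$ and, for infinitely many $n$, distributions $\mathbb P,\mathbb Q$ over labels and side information such that:

1. The side information has the same law under both. Conditionally on it, uniformly over polynomials $f$ of degree at most $n^c$ in the labels,
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$
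2. One call to *any* estimator with the guarantee, followed by a polynomial-time computation, distinguishes $\mathbb P$ from $\mathbb Q$ with error $o(1)$.

## 3 Aggregating Many Noisy Labels

### 3.1 Formal setup

Let $M_{ij}=\eta^{(j)}(x_i)$ be the probability that annotator $j$ labels instance $i$ positively. We assume that $M\in[0,1]^{n\times n}$ is *permuted bi-isotonic*: its rows form a chain, and so do its columns. Both orders are unknown.

As in Mao et al. (2020) and Pilliat et al. (2024), each pair $(i,j)$ independently receives a $\mathrm{Poisson}(1)$ number of independent $\mathrm{Bernoulli}(M_{ij})$ labels. For an estimate $\hat M$, let
$$N_h=\#\{(i,j):|\hat M_{ij}-M_{ij}|\ge h\}.$$

For fixed $p\ge2$, the minimax value of $\mathbb E\|\hat M-M\|_p^p$ is $\tilde\Theta(n)$. The upper bound follows from the case $p=2$ (Mao et al., 2020). For the lower bound, put zeros above the antidiagonal, ones below it, and random bits on it. Each bit is unobserved with probability $1/e$.

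### 3.2 What can be done efficiently?

**Theorem 3.1.** There is a randomized polynomial-time estimator $\hat M\in[0,1]^{n\times n}$ such that, for every permuted bi-isotonic $M$, with probability at least $1-n^{-10}$,
$$N_h\lesssim \frac n{h^2}\min\{h^{-1/2},\,n^{1/40}\}\qquad\text{for all }h\in(0,1].$$

Summing over dyadic $h$ gives the rates.

**Corollary 3.2.** This estimator satisfies $\mathbb E\|\hat M-M\|_2^2\lesssim n^{41/40}$, and $\mathbb E\|\hat M-M\|_p^p\lesssim n$ for every $p\ge5/2$.

Both results hold for SST matrices. To see this, split the items according to one bit of their index. The comparisons across the split form a permuted bi-isotonic matrix, which we pad with zeros. Every pair of items is separated by one of $O(\log n)$ bits.

## 4 The Refinement Method

### 4.1 Copies and tests

Split the labels at random into $F=\log^{O(1)}n$ batches. For each batch and entry, take the first label (zero if there is none), divide it by $1-e^{-1/F}$, and add $N(0,F^2)$ noise. This gives $F$ independent unbiased *copies* of $M$. Every measurement below uses a fresh copy.

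Given disjoint *blocks* of columns $B_1,\dots,B_{D'}$, define
$$z_i(q)=\frac1{F\sqrt{|B_q|}}\sum_{j\in B_q}M_{ij}.$$
The vectors $z_i$ form a chain. A copy reveals them with independent centered noise of variance at least $1$ and subgaussian norm $O(1)$.

We maintain an ordered list of disjoint *groups* of rows, and another for columns. A *test* of a group along a unit vector $v\ge0$ has three steps.

1. Measure each $\langle v,z_i\rangle$, with error at most $\log n$.
2. Cut the real line by a randomly shifted grid of width $W$, and discard rows measured within $\log n$ of a cut.
3. Replace the group by its nonempty bins.

The new groups are correctly ordered, and $\langle v,z_i\rangle$ varies by at most $W$ in each. The numbers of copies and of tests per row will be polylogarithmic and independent of $F$ and $W$. We can thus choose $W\lesssim1$ so that each row is discarded with total probability at most $1/100$.

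### 4.2 Refining one group

Let $P$ be a group of $m$ rows. After some tests, its *core* $P'$ is its descendant with more than $m/2$ rows, if there is one. For $i\in P'$, define the deviation vector
$$d_i=\frac1{|P'|}\sum_{i'\in P'}|z_i-z_{i'}|,$$
with coordinatewise absolute values. Let $G=n^{1/40}$.

**Proposition 4.1.** Suppose $D'\le D\le m$. There is a polynomial-time routine, using polylogarithmically many tests and copies, after which every later core of $P$ satisfies the following with high probability.

- **(a)** $\sum_i\|d_i\|^2\lesssim m$, and $\|d_i\|_1\lesssim\sqrt{D'}$ for every $i$.
- **(b)** $\|d_i\|^2\lesssim\sqrt D$ for every $i$.
- **(c)** Suppose $k^2/m\gg G^2D$ and $k/m\ge D/G^{19}$. Then one of the $k$ largest rows has $\|d_i\|^2\lesssim G$, and so does one of the $k$ smallest.

Part (c) is the main step. A few extreme rows can be hidden in the covariance by small variations among all the others. However, the spectrum of a chain decays quadratically, so the covariance confines the extreme rows to about $G^6$ dimensions. In that space there are just enough rows to estimate fourth moments. Tensor powers of a chain have the same spectral decay, so the degree can then be raised repeatedly, until the extreme rows become visible one by one.

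### 4.3 The estimator

Fix a dyadic $h\in[n^{-1/2},1]$. Let $D=22/h$, and let $s$ be a power of two with $D\ll s\lesssim D$. A *run* starts from one row group and one column group, and performs $\lceil100\log_2n\rceil$ *epochs* as follows.

1. **Form units.** For each dyadic $m\ge s$, the row groups with size in $[m,2m)$ form a class. Merge the smaller groups, in order, into *bundles* with size in $[s,2s)$. These form one more class, with $m=s$, and fewer than $s$ rows are left over. A bundle is never tested and is its own core. We call the members of a class *units*; they are totally ordered. Do the same for columns. The next steps apply to each pair of a row class and a column class. A *cell* is a product $P\times Q$ of units.

2. **Find corners.** Estimate every cell mean to within $h/100$. For each row unit $P$, cut the column class into at most $D/2$ intervals, on each of which the mean of $P\times Q$ varies by at most $h/4$. It suffices to round the running maximum of the estimates to multiples of $h/8$. Do the same for each column unit. Call $P\times Q$ a *corner* if $Q$ is an endpoint of an interval of $P$, and $P$ is an endpoint of an interval of $Q$.

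3. **Refine.** For each row unit $P$ other than a bundle, apply Proposition 4.1 to each family of blocks below, always continuing with the core of $P$. Do the same for column units.
   - The units $Q$ for which $P\times Q$ is a corner.
   - For each dyadic $\nu$, the unions of the last $\nu$ units of those intervals of $P$ that have at least $\nu$ units.
   - The same, with the first $\nu$ units.

4. **Estimate.** After all refinements, estimate the mean of each product of cores $P'\times Q'$ to within $h/100$. Assign this value to its entries, and zero to all remaining entries.

Let $\hat M^{(h)}$ be the entrywise median over all epochs of $O(\log n)$ independent runs. Finally, for each entry, intersect $[0,1]$ with the intervals $\hat M^{(h)}_{ij}\pm2h$ for $h=1,\frac12,\dots$. Output a point of the last nonempty intersection.

## 5 The Limits of Efficient Aggregation

The term $h^{-1/2}$ in Theorem 3.1 has the optimal exponent, and the term $n^{1/40}$ cannot be replaced by $n^{1/86-\epsilon}$.

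**Theorem 5.1.** Fix $\epsilon\in(0,1)$. Each of the following guarantees is low-degree hard, for permuted bi-isotonic matrices and for SST matrices.

- **(a)** $\sup_M\mathbb E N_h\le n\,h^{-5/2+\epsilon}$, for a suitable $h=\Theta(n^{-c})$ with $c=c(\epsilon)>0$.
- **(b)** $\sup_M\mathbb E\|\hat M-M\|_2^2\le n^{87/86-\epsilon}$.

Since $N_h\le h^{-p}\|\hat M-M\|_p^p$, part (a) with $\epsilon=(5/2-p)/2$ gives the converse to Corollary 3.2.

**Corollary 5.2.** For each $2\le p<5/2$ there is $c>0$ such that $\sup_M\mathbb E\|\hat M-M\|_p^p\le n^{1+c}$ is low-degree hard.

The hard matrices are staircases in which a hidden set of cells has a small raised corner. We add a much weaker monotone pattern that cancels the effect of these corners on low-order moments.

## 6 Related Work

**Permutation-based models.** Refining groups of rows by tests on aggregated columns is due to Mao et al. (2020), Liu and Moitra (2020), and Pilliat et al. (2023, 2024). Proposition 4.1(a) is a version of their variance reduction. The rate $n^{7/6}$ is optimal for ranking when only the rows form a chain (Pilliat et al., 2024), so our improvement must use both orders. Graf et al. (2024) estimate each level set to tolerance $h$ with $\tilde O(n/h^2)$ mistakes. Summing over $1/h$ levels gives $n/h^3$, compared with $n/h^{5/2}$ here.

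**Moment methods.** The idea of raising the degree of a moment tensor while repeatedly projecting it comes from Liu and Li (2022), who treat mixtures of separated clusters. Our rows have no separation, and we use spectral decay in place of a bound on the number of clusters.

**Low-degree lower bounds.** Lemma A.3 follows Schramm and Wein (2022) and Rush et al. (2023). Hiding outliers by moment matching is an idea of Diakonikolas et al. (2017); here the matching must also preserve two orders. General forms of the low-degree conjecture have counterexamples (S. Mao, 2026). For this reason, Definition 2.1 isolates the specific testing problems on which hardness would rest.

## 7 Conclusion and Future Work

Efficient aggregation comes within $n^{1/40}$ of the minimax squared error, and is optimal in $\ell_p$ for $p\ge5/2$. We have not determined the exact squared-error exponent between $87/86$ and $41/40$. It would also be of interest to treat sparse sampling, and the design with exactly one binary label per pair.

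# Appendix

## A Additional helper results

In Appendices A–C, "with high probability" means with failure probability $n^{-C}$, conditionally on the past, for a large constant $C$. We assume that all of the polynomially many such events occur.

Call a random vector *multi-affine* if it is an affine function of each of $O(1)$ independent noise vectors of the kind in §4.1.

**Lemma A.1.**

1. If $Z$ is multi-affine, then $\|Z\|^2\lesssim\mathbb E\|Z\|^2$ with high probability, and $\|Z\|^2\ge\frac14\mathbb E\|Z\|^2$ with probability $\Omega(1)$.
2. Let $v_1,v_2,\dots$ be at most $n$ independent multi-affine vectors of dimension $n^{O(1)}$. Let $v_i'$ be independent copies, and let $S_i=\mathbb Ev_iv_i^\top$. With high probability,
$$\Big\|\sum_i\big(v_iv_i'^\top-\mathbb Ev_i\,\mathbb Ev_i^\top\big)\Big\|\lesssim\Big(\sum_i\|S_i\|\operatorname{tr}S_i\Big)^{1/2}+\max_i\operatorname{tr}S_i.$$

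*Proof.* An affine function of one noise vector satisfies $\|Z\|_{L^q}\le C\sqrt q\,\|Z\|_{L^2}$. Applying this to one noise vector at a time, with Minkowski's inequality, gives $\|Z\|_{L^q}\le q^{O(1)}\|Z\|_{L^2}$ for $q\ge2$. Part 1 follows from the Markov and Paley–Zygmund inequalities. For part 2, truncate at $\|v_i\|^2,\|v_i'\|^2\lesssim\operatorname{tr}S_i$, which causes negligible bias, and apply the matrix Bernstein inequality (Tropp, 2012). ∎

**Lemma A.2.** A chain of squared diameter at most $\tau$ can be cut into at most $R+1$ segments of squared diameter at most $\tau/R$.

*Proof.* Cut greedily. The first points of consecutive segments are at squared distance more than $\tau/R$. Increments are nonnegative, so squared distances along a chain are superadditive. ∎

**Lemma A.3.** Under both $\mathbb P$ and $\mathbb Q$, suppose that, given a random vector $X$, the labels $Y_e$ are independent $\mathrm{Bernoulli}(B_e+X_e)$ with variance at least $1/8$. Here $B$ is fixed. Take commuting variables with $t_e^2=0$, and define $r_S$ by
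$$\frac{\mathbb E_{\mathbb P}\prod_e(1+X_et_e)}{\mathbb E_{\mathbb Q}\prod_e(1+X_et_e)}=\sum_Sr_S\prod_{e\in S}t_e.$$
Then every polynomial $f$ of degree at most $k$ in the labels satisfies
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\operatorname{Var}_{\mathbb Q}(f)\sum_{1\le|S|\le k}8^{|S|}r_S^2.$$

*Proof.* Write $f$ as a multilinear polynomial in $Y-B$, and put $c_S=\mathbb E_{\mathbb Q}[\partial_Sf(X)]$. Comparing coefficients gives $\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=\sum_{S\ne\emptyset}r_Sc_S$. Expanding $f$ around $X$ and using Jensen's inequality gives
$$\operatorname{Var}_{\mathbb Q}f\ge\mathbb E_{\mathbb Q}\operatorname{Var}(f\mid X)\ge\sum_{S\ne\emptyset}8^{-|S|}c_S^2.$$
Now apply Cauchy–Schwarz. ∎

## B Proof of Proposition 4.1

All tests are applied to the current core, and the routine stops if there is none. Let $z_{\rm med}$ be a median of the core. Let $\Delta_k$ be its $k$-th largest vector minus its $k$-th smallest, or zero if $k$ exceeds half its size. Since $\Delta_k$ can only decrease when the core shrinks, bounds on it persist.

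### B.1 From candidate rows to tests

**Lemma B.1.** For any set $S$ of rows, a routine $\mathrm{Purge}(S)$ with $O(\log n)$ tests ensures the following. If $k$ rows of $S$ lie in the resulting core and satisfy $z_i\ge z_{\rm med}+u$ for a common $u\ge0$, then $k\|u\|^2\lesssim|S|+D$. The same holds for $z_i\le z_{\rm med}-u$.

*Proof.* Start with $A=[D']$, and repeat the following until $A$ is empty. Test along $\mathbf 1_A/\sqrt{|A|}$, and let $C$ be the core. Put $\sigma_i=\sum_{q\in A}z_i(q)$, and for $q\in A$ define
$$y_q=\frac1m\sum_{i\in S\cap C,\ i'\in C}\big(z_i(q)-z_{i'}(q)\big)(\sigma_i-\sigma_{i'}).$$
Compute an estimate $\hat y_q$ by using one copy for each factor. Keep the $\lfloor|A|/2\rfloor$ coordinates with the largest estimates.

Every summand is nonnegative, and the test gives $|\sigma_i-\sigma_{i'}|\lesssim\sqrt{|A|}$. Hence the average of $y_q$ over $A$ is $\lesssim|S|$.

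Write $y_q=z(q)^\top\mathcal L\sigma$, where $\mathcal L$ is a graph Laplacian with $\|\mathcal L\|\le4$ and $\operatorname{tr}\mathcal L\le2|S|$. The chain property gives $z(q)^\top\mathcal Lz(q)\le y_q$. Thus
$$\operatorname{Var}\hat y_q=O\big(|A|\,\|\mathcal Lz(q)\|^2+\|\mathcal L\sigma\|^2+|A|\,\|\mathcal L\|_F^2\big)\lesssim D(y_q+|S|).$$
By Lemma A.1, $|\hat y_q-y_q|\le y_q/2+\tilde O(|S|+D)$. At least two thirds of the coordinates have $y_q\lesssim|S|$. So every coordinate with $y_q\gg|S|+D$ is kept.

By dyadic decomposition, some level set $B=\{q:u(q)\ge a\}$ has $\|u\|^2\lesssim a^2|B|+1$. While $B\subseteq A$, pairing the $k$ rows with the lower half of the final core shows that $y_q\ge ka^2|B|/4$ for $q\in B$. If this were $\gg|S|+D$, then $B$ would be kept forever. Since also $k\le|S|$, the claim follows. ∎

### B.2 Parts (a) and (b)

**Part (a).** Run $\mathrm{Purge}(P)$. Its first test gives the $\ell_1$ bound. Lemma B.1 gives $k\|\Delta_k\|^2\lesssim m$ for all $k$. So every later core has $\sum_i\|z_i-z_{\rm med}\|^2\lesssim m$, which implies (a).

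Now let $c$ be the average of one copy over the current core, and fix $w_i=z_i-c$. Since $D\le m$, we have
$$\sum_i(1+\|w_i\|^2)\lesssim m.\tag{1}$$
In every later core, the numbers $\|w_i\|$, $\|z_i-z_{\rm med}\|$ and $\|d_i\|$ therefore differ by $\lesssim1$. In particular, every later core contains a *central* row, meaning one whose $\|w_i\|$ is below a fixed polylogarithmic bound.

**Part (b).** The inner product of two copies estimates $\|w_i\|^2$ with error $\lesssim\|w_i\|+\sqrt D$. Thresholding gives a set $S$ such that $\|w_i\|^2\gg\sqrt D$ on $S$, and $\|w_i\|^2\lesssim\sqrt D$ off $S$.

Choose a uniformly random $i\in S$ in the core, and observe a copy $\hat w$ of $w_i$. Test along the normalized positive part $\hat w_+$, and along the normalized negative part.

Row $i$ cannot lie between two central rows, so say that it lies above all of them. For a central row $i'$, the vector $u=w_i-w_{i'}\ge0$ satisfies
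$$\frac{\langle\hat w_+,u\rangle}{\|\hat w_+\|}\ge\frac{\langle\hat w,u\rangle}{\|\hat w\|}\gtrsim\frac{\|w_i\|^2}{\|w_i\|+\sqrt D}\gg1.$$
So row $i$ and all rows above it leave the core. In expectation, this removes a quarter of the remaining rows of $S$. After $O(\log n)$ repetitions none remain, which proves (b).

### B.3 Part (c)

If $D<G^2$, then (c) follows from (b). Otherwise, let $k_0$ be the least $k$ with $k^2/m\ge\Lambda_3G^2D$ and $k/m\ge D/G^{19}$. Here and below, $\Lambda_1,\Lambda_2,\Lambda_3$ are large powers of $\log n$, chosen in that order. Factors hidden by $\lesssim$ never depend on $\Lambda_2$ or $\Lambda_3$. We may assume $k_0\le m/2$, since otherwise a median row satisfies (c).

**Parameters.** Let $G_0=\min\{G,(m/k_0)^{1/13}\}$, and define $b$ by $m/k_0=G_0^b$. Since $k_0/m\ge G^{-17}$, we have $13\le b\le17$.

We go through the values $k=2^jk_0\le m/2$ in decreasing order, and enforce
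$$\|\Delta_k\|^2\le\Lambda_2\gamma,\qquad\gamma=(m/k)^{1/b}.\tag{2}$$
At $k=k_0$, this proves (c).

Fix $k$, and suppose that (2) holds for $2k,4k,\dots$. Then
$$\#\{i:1+\|w_i\|^2\ge\tau\}=O\big(m(\Lambda_2/\tau)^b\big)\qquad\text{for }0<\tau\le\Lambda_2\gamma.\tag{3}$$

Put $R=\lceil\Lambda_1\gamma^{(b-1)/2}\rceil\lesssim\gamma^8$ and $r=\min\{R,D'\}$. We claim that $r\lesssim G_0^6$. This is clear if $b=13$. Otherwise $G_0=G$, and
$$r^3\le R^2D\lesssim\frac{mD}{k_0G}\le G^{18}.$$

For $0\le j\le6$, the quantity $k^2\gamma^j/m$ increases with $k$, so it is at least $\Lambda_3G_0^{j+2}D$. Also, $(Rr)^{3/2}\le R^2D\lesssim mD/k$. Using $r\le D$, we obtain
$$mD,\quad mr^2\gamma^{-4},\quad mRr\gamma^{-6},\quad k(Rr)^{3/2}\quad\lesssim\quad k^2/\Lambda_3.\tag{4}$$

Consider each of the $O(\log n)$ relevant scales $g=2^j\Lambda_2\gamma/16$, $j\ge0$. Call a row *ordinary* if $\|w_i\|^2<2g$, and *exceptional* otherwise. By (3), there are $O(k)$ exceptional rows. An ordinary row with $\|w_i\|^2\ge g$ is a *target*. We will flag almost all targets and few other rows.

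**Features.** For $t=1,\dots,68$, we construct a subspace $E_t\subseteq(\mathbb R^{D'})^{\otimes t}$, with orthogonal projection $\Pi_t$, and random features $f_i^{(t)}=\Pi_tv_i^{(t)}$. Here $v_i^{(1)}$ is a copy of $w_i/\sqrt g$. For $t\ge2$,
$$v_i^{(t)}=f_i^{(t-1)}\otimes f_i^{(1)}\in E_{t-1}\otimes E_1,$$
with independent factors. Each use of a feature draws fresh copies.

Let $\mu_i=\mathbb Ev_i^{(t)}$ and $K=\sum_i\mu_i\mu_i^\top$. Estimate $K$ by the symmetric part of $\sum_iv_i^{(t)}v_i'^{(t)\top}$. Let $E_t$ be the span of the top $R$ eigenvectors of this estimate, or the whole ambient space if its dimension is at most $R$. Thus $\dim E_1=r$.

Put $S_i^{(t)}=\mathbb Ef_i^{(t)}f_i^{(t)\top}$. Every row satisfies
$$\|S_i^{(t)}\|=O\Big(\big((1+\|w_i\|^2)/g\big)^t\Big).\tag{5}$$
For two independent features, $\mathbb E\langle f,f'\rangle^2=\|S_i^{(t)}\|_F^2$. By Lemma A.1, the largest of $O(\log n)$ values of $|\langle f,f'\rangle|$ is at least $\frac12\|S_i^{(t)}\|_F$, and is $\lesssim\|S_i^{(t)}\|_F$. Call it the *score* of row $i$.

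Ordinary rows satisfy
$$\|S_i^{(1)}\|_F\lesssim1+\sqrt r/g,\qquad\|S_i^{(t)}\|_F\lesssim\sqrt R.\tag{6}$$
After each stage, omit from later stages those rows whose score is $\gg$ the corresponding bound in (6). No ordinary row is omitted, and all remaining rows satisfy (6). After stage $68$, flag the remaining rows with score at least $1/8$.

**The spectrum of $K$.** In this step, the hidden factors do not depend on $\Lambda_1$ either. Consider all rows if $t=1$, and the ordinary rows if $t\ge2$. Split them into $O(\log n)$ classes according to the dyadic size $\tau$ of $1+\|w_i\|^2$.

Cut each class into $O(R')$ segments by Lemma A.2, where $R'=R/\log^2n$. The vector $\mu_i$ is an orthogonal projection of $(w_i/\sqrt g)^{\otimes t}$. So replacing $w_i$ by the first point of its segment changes $\mu_i$ by $O(\tau/(gR'))$ in squared norm.

By (1), the matrix with rows $\mu_i$ thus has an approximation of rank at most $R/4$, with squared Frobenius error $\lesssim m/(gR)$. Hence all but $R/2$ eigenvalues of this part of $K$ are
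$$\lesssim m/(gR^2)\le k/\Lambda_1^2.$$

For $t\ge2$, by (6), the exceptional rows contribute trace $\lesssim k\sqrt R\,(1+\sqrt R/g)$. So all but $R/2$ of their eigenvalues are $\lesssim k(R^{-1/2}+g^{-1})$. Choosing $\Lambda_1,\Lambda_2$ large, Weyl's inequality gives
$$\lambda_{R+1}(K)\le\delta:=k/\log^3n.$$

**The error in estimating $K$.** We apply Lemma A.1(2). For $t=1$, by (1) and part (b), the error is $\lesssim\sqrt{mD}$.

For $t\ge2$, the ambient dimension is $r^2$ if $t=2$, and at most $Rr$ otherwise. By (3) and $b\ge13$, for $j\in\{4,6\}$,
$$\sum_{i\text{ ordinary}}\big((1+\|w_i\|^2)/g\big)^j\lesssim m\gamma^{-j}.$$
So, by (5), the ordinary rows contribute $\lesssim mr^2\gamma^{-4}$ to the variance sum when $t=2$, and $\lesssim mRr\gamma^{-6}$ when $t\ge3$.

By (6), the second moment of any remaining $v_i^{(t)}$ has Frobenius norm $\lesssim\sqrt{Rr}$, and hence trace $\lesssim Rr$. The exceptional rows therefore contribute $\lesssim k(Rr)^{3/2}$. By (4), the error is $\lesssim k/\sqrt{\Lambda_3}$ in every case. It is at most $\delta$ when $\Lambda_3$ is large.

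Combining the last two steps gives
$$\|(I-\Pi_t)K(I-\Pi_t)\|\le3\delta.\tag{7}$$

**Almost all targets are flagged.** Let $\varepsilon$ be a small constant. By Lemma A.2, the targets form $O(\varepsilon^{-2})$ segments of diameter at most $\varepsilon\sqrt g$. Segments with fewer than $k/\log^2n$ rows contain at most $k/2$ rows in total, over all scales $g$.

In any other segment, the vectors $\mu_i$ lie within $O(\varepsilon)$ of each other. Then (7) forces $\|(I-\Pi_t)\mu_i\|=O(\varepsilon)$ throughout the segment. Over $68$ stages these losses add up to $O(\varepsilon)$, so $\|\mathbb Ef_i^{(68)}\|\ge1/2$. Hence $\|S_i^{(68)}\|_F\ge1/4$, and row $i$ is flagged.

**Few rows are flagged.** By (5), a flagged row has $1+\|w_i\|^2\gtrsim gR^{-1/136}$. By (3), the number of such rows is
$$\lesssim kR^{b/136}\le kR^{1/8}\lesssim k\gamma.$$

**Conclusion.** Run $\mathrm{Purge}(S)$, where $S$ is the set of rows flagged at any scale. Suppose that (2) fails afterwards. Then $k$ rows on one side of the median differ from it by at least a common vector $u\ge0$ with $\|u\|^2\ge\Lambda_2\gamma/4$.

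Each of these rows is a target at some scale, so at least $k/2$ of them lie in $S$. Lemma B.1 gives $k\Lambda_2\gamma\lesssim k\gamma+D\lesssim k\gamma$. This is false for large $\Lambda_2$. ∎

## C Proof of Theorem 3.1

Fix $h$, an epoch, and a pair of classes with size parameters $m,m'$. Call an entry of a product of cores $P'\times Q'$ *high* if it exceeds the mean $\mu$ of that product by more than $h$. We show that the number of high entries is
$$\lesssim nh^{-2}\min\{\sqrt D,G\}.\tag{8}$$
Entries below the mean are handled symmetrically.

**Charging.** For $i\in P'$ and a block $B$, let
$$e_i(B)=\frac1{|P'|}\sum_{i'\in P'}\sum_{j\in B}|M_{ij}-M_{i'j}|=F\sqrt{|B|}\,d_i(B).$$
The bundles are ordered, and each column has range at most $1$. So, for any choice of disjoint blocks for each row,
$$\sum_{i\text{ in a bundle}}\ \sum_Be_i(B)\le2sn\lesssim n/h.\tag{9}$$

Call a pair $(i,B)$ *heavy* if $e_i(B)=\Omega(h|B|)$, where $B$ is in a family from Step 3. We define these families for bundles as well. The sum of $|B|$ over heavy pairs is $\lesssim n/h^2$. This follows from (9) for bundles, and from Proposition 4.1(a) for other units. We may therefore charge $O(|B|)$ entries to each heavy pair, and likewise for columns.

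**Cells that are not corners.** By symmetry, suppose that $Q$ is interior to an interval $I$ of $P$. Rows are monotone and $|P'|\ge|P|/2$. So the mean of $P'\times Q''$ varies by at most $h/2$ as $Q''$ ranges over $I$. Also, $\mu$ is at least the smallest of these means.

Hence, if row $i$ has a high entry in $Q$, then on each later unit $Q''$ of $I$, all its entries exceed the mean of $P'\times Q''$ by $h/2$.

Suppose that row $i$ has high entries in $\nu'$ interior units of $I$. Choose a dyadic $\nu\in(\nu'/2,\nu']$. The last $\nu$ units of $I$ form a heavy pair with $i$, and we charge these $O(\nu m')$ entries to it.

**Corners.** In the true orders, the high entries of $P'\times Q'$ form a Young diagram. It contains the product of the $k$ largest rows and the $\ell$ largest columns, for some dyadic $k,\ell$ such that $k\ell$ is at least an $\Omega(1/\log n)$ fraction of its area. It suffices to bound the sum of $k\ell$ over corners.

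Suppose that at least half of the $k$ rows have mean at least $\mu+h/2$ on $Q'$. Each of them forms a heavy pair with $Q$, which pays for $k\ell$. The corresponding case for columns is the same.

In the remaining corners, half of the $\ell$ columns have mean below $\mu+h/2$ on $P'$, and similarly for rows. So each of the $k$ rows has $e_i(Q)\ge h\ell/4$, and each of the $\ell$ columns has $e_j(P)\ge hk/4$. If $P$ or $Q$ is a bundle, then (9) or its transpose pays for $k\ell$.

Now fix $k,\ell$, and let $\mathcal N$ count the remaining corners with these values. Put $\Gamma=\mathcal Nk\ell h^2/n$. We must show that $\Gamma\lesssim\min\{\sqrt D,G\}$.

Let $U\le n/m$ and $U'\le n/m'$ be the numbers of row units and column units. Put $\alpha=h\ell/\sqrt{m'}$ and $\alpha'=hk/\sqrt m$. Then
$$\Gamma^2\le\frac{\mathcal N\alpha^2}{U}\cdot\frac{\mathcal N\alpha'^2}{U'}.\tag{10}$$
By symmetry, suppose that the first factor is at least $\Gamma$.

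Some row unit contains at least $\mathcal N/U$ of these corners. In each of them, its $k$ largest core rows have $d_i(Q)\gtrsim\alpha$. So all of these rows have $\|d_i\|^2\gtrsim\Gamma$ for the corner family. Proposition 4.1(b) gives $\Gamma\lesssim\sqrt D$.

Let $D_P$ be the number of corners in the row unit $P$. Counting by column units gives $\mathcal D:=\sum_PD_P\le U'\min\{D,U\}$. The $\ell_1$ bound in Proposition 4.1(a) gives
$$\mathcal N\alpha\lesssim\sum_P\sqrt{D_P}\le\sqrt{U\mathcal D}.$$
Substituting into (10) yields $\Gamma^2\lesssim\alpha'^2\min\{D,n/m\}$. Equivalently,
$$k^2/m\gtrsim\Gamma^2D\qquad\text{and}\qquad k/m\gtrsim\Gamma D/\sqrt n=\Gamma D/G^{20}.$$
If $\Gamma\gg G$, this contradicts Proposition 4.1(c). This proves (8).

**Combining the estimates.** With high probability, the row and column of every entry both survive in at least $90\%$ of the runs. Whenever a surviving row of a unit misses its core, its group size at least halves. This happens in at most $1\%$ of the epochs of a run, and the same holds for columns.

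So $|\hat M^{(h)}_{ij}-M_{ij}|\le2h$, unless in some epoch the entry is counted by (8), or its symmetric version, or lies in a leftover row or column. There are at most $2sn\lesssim n/h$ leftover entries per epoch.

Finally, if this inequality holds at every scale $h'\ge h$, then $|\hat M_{ij}-M_{ij}|\le4h$. Summing (8) over these scales proves the theorem for $h\ge Cn^{-1/2}$. For smaller $h$, the bound $N_h\le n^2$ suffices. ∎

## D Proof of Theorem 5.1

### D.1 Common setup

Let $\beta$ be a large even integer, and put
$$D=\beta^2,\qquad\theta=1/\beta,\qquad h=1/(64D),\qquad n=Dm,$$
where $m$ is polynomial in $D$. Split the rows into $D$ groups of size $m$, and likewise the columns. For $i$ in group $P$ and $j$ in group $Q$, let
$$M_{ij}=B_{ij}+X_{ij},\qquad B_{ij}=\frac12+\frac{P+Q}{8D}.$$

We will have $|X_{ij}|\le3h$. So $M_{ij}\in[1/2,4/5]$, and monotonicity needs checking only within groups. Such a matrix is also a block of an SST matrix on $2n$ items: row $i$ beats column $j$ with probability $M_{ij}$, and all other comparisons are fair. So the SST case follows as well.

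Partition the row groups uniformly at random into $\beta$ colors of equal size, and likewise the column groups. Colors $c\le\beta/2$ are *active*. Let $x^{(c)}_{PQ}$ indicate that both $P$ and $Q$ have the active color $c$.

We call rows and columns *vertices*. Given the colors, the vertices receive independent *types*, which determine $X$. Each construction has a parameter $\varphi$, and we write $\gamma=\varphi^2m/D^2$. Both constructions have the following properties.

- A vertex in a group of active color is a *top* vertex with probability at least $\varphi/2$, and $h^2\varphi m\ge n^{\Omega(1)}$.
- In a cell with some $x^{(c)}_{PQ}=1$, we have $X_{ij}=(2+o(1))h$ for two top vertices, and $X_{ij}\le o(h)$ otherwise.
- In all other cells, $|X_{ij}|=o(h)$.

Choose a uniformly random active color, called the *tested* color. Under $\mathbb P$, use the construction as it stands. Under $\mathbb Q$, replace the matrix $x^{(c)}$ of the tested color by zero. Each pair receives $L=\lceil\log^2n\rceil$ labels, which suffices to simulate Poisson sampling with error $o(1)$.

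The side information consists of the tested color, the groups of every other active color, and certain types specified below. The remaining groups are *free*.

**Lemma D.1.** An estimator with $\sup_M\mathbb EN_{h/2}=o(\gamma nD^{5/2})$ yields a test with error $o(1)$.

*Proof.* Let $s=\lfloor\varphi m/10\rfloor$. In each cell of two free groups, select the $s$ rows with the most entries $\hat M_{ij}>B_{ij}+h$, and likewise $s$ columns. Declare $\mathbb P$ if the average of $Y-B$ exceeds $h$ on some selected submatrix.

By Hoeffding's inequality and a union bound, the averages of $Y-M$ on all $s\times s$ submatrices are $o(h)$. So the test is correct under $\mathbb Q$.

Under $\mathbb P$, there are $\beta^3/2$ active cells, and $\gamma nD^{5/2}=\beta^3\varphi^2m^2$. The tested color is independent of the labels. So, with probability $1-o(1)$, one of its cells has $o(s^2)$ errors of size $h/2$, and at least $3s$ top vertices on each side. In that cell, all but $o(s)$ of the selected vertices are top vertices. The selected average is then $(2-o(1))h$. ∎

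Now condition on the side information. Absorb the terms of $X$ that it determines into $B$, and write $x$ for the matrix of the tested color. Call a vertex *marked* if its group has the tested color. Put $y_x(v)=1$ for marked vertices, and $y_x(v)=\theta$ otherwise.

View a set $T$ of label positions as a bipartite multigraph, and define
$$u_x(T)=D^{-|T|}\prod_{v\in V(T)}\varphi\,y_x(v).$$
Let $\delta_x(T)$ be the joint cumulant of $(X_e)_{e\in T}$ given $x$, minus the same cumulant under $\mathbb Q$. By independence of the types, it vanishes when $T$ is disconnected.

**Lemma D.2.** Fix constants $J\ge1$ and $\eta\in(0,1]$. Suppose $\gamma\ge D^{-2}$ and $\gamma^{J+2}D^2\le D^{-\eta}$, and let $\omega=D^{-3/2}n^{-(J+2)/(2J+2)}$. Suppose that $\delta_x$ vanishes on trees with at most $J$ edges, and that every connected $T$ with $e$ edges satisfies
$$|\delta_x(T)|\le(Ce)^{Ce}\big(u_x(T)+\omega^e\big).\tag{11}$$
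Then condition 1 of Definition 2.1 holds.

*Proof.* Let $k=\lfloor D^c\rfloor$ for a small $c>0$. The logarithm of $\mathbb E\prod_e(1+X_et_e)$ generates the cumulants. So, in Lemma A.3,
$$r_S=\mathbb E_x\sum_\pi\prod_{T\in\pi}\delta_x(T),$$
where $\pi$ ranges over the at most $k^{|S|}$ partitions of $S$. Let $x'$ be an independent copy of $x$. Cauchy–Schwarz over $\pi$ gives
$$\sum_{1\le|S|\le k}8^{|S|}r_S^2\le\mathbb E_{x,x'}\sum_{j=1}^k\Xi^j,\qquad\Xi=\sum_{1\le|T|\le k}(8k)^{|T|}\,|\delta_x(T)\delta_{x'}(T)|.$$

Let $Z$ count the groups marked under both $x$ and $x'$. Then
$$\sum_v\varphi^2y_x(v)y_{x'}(v)\le\gamma D^2(Z+6).$$

A contributing graph with $e$ edges and $v$ vertices has either $v\le e$, or $v=e+1\ge J+2$. Given its list of vertices, there are at most $(4k^2L)^e$ choices for it. Omitting a factor $(kL)^{O(e)}$, the sums over contributing graphs with $e$ edges therefore satisfy
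$$\sum u_xu_{x'}\le(Z+6)^{2e}D^{-\eta e/(J+2)},\qquad\sum u_x^2\le(25D)^e,\qquad\sum\omega^{2e}\le D^{-3e}.$$
Cauchy–Schwarz bounds the mixed terms. Hence
$$\Xi\le\sum_{e=1}^k\Big((kL)^{O(1)}(Z+6)^2D^{-\eta/(J+2)}\Big)^e.$$

For small $c$, this is $o(1)$ when $Z\le k^3$. It is always at most $n^{O(k)}$. Finally, $Z$ is a sum of two independent hypergeometric variables with means at most $2$. So $\Pr(Z>k^3)\le2^{-k^3}$, and this event contributes $o(1)$. ∎

To verify (11), we expand each cumulant by multilinearity, and then into products of moments. There are at most $(Ce)^e$ terms, counted with their coefficients, so it suffices to bound each product.

In both constructions, $X_{ij}$ is a sum of $O(1)$ *weak* terms of size $O(\theta\varphi/D)$ and one *strong* term of size $O(1/D)$. The strong term is nonzero only if both endpoints are marked and have types in a set of probability $O(\varphi)$.

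Any product containing a strong term is at most $C^eu_x(T)$. Indeed, each vertex on a strong edge contributes a factor $O(\varphi)$. By connectivity, there are at least as many weak edges as other vertices. So it remains to bound products of weak terms.

### D.2 Part (a)

Take $\gamma=D^{-\epsilon/2}$, $J=\lceil6/\epsilon\rceil$, $\eta=1$ and $m=D^{C_0}$, where $C_0$ is large in terms of $J$. Then $\omega\le\theta\varphi/D$. Below, $\mathrm{poly}(D)$ has degree depending only on $J$.

**Interpolation.** Let $\mathcal V$ be the set of nonnegative integer vectors in $\mathbb R^{1+D^2}$ with coordinate sum at most $J$, and put $N=|\mathcal V|$. For $\nu\in\mathcal V$, define
$$\lambda_\nu(y)=\binom{J-\sum_ly_l}{J-\sum_l\nu_l}\prod_l\binom{y_l}{\nu_l}.$$
These are the Lagrange polynomials of $\mathcal V$. So $\sum_\nu\lambda_\nu(y)f(\nu)=f(y)$ for every polynomial $f$ of degree at most $J$. Also, $|\lambda_\nu(y)|\le(J+\|y\|_1)^J$.

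Choose $a\in[N^2]^{1+D^2}$ such that $\nu\mapsto\langle a,\nu\rangle$ is injective on $\mathcal V$; a random choice works. Write $y=(y_0,(y_{PQ}))$. For each active color $c$, define an affine bijection $y\mapsto(\rho_c(y),A(y))$ by
$$\rho_c(y)=\alpha'(c+\beta\langle a,y\rangle),\qquad A(y)=\alpha\,(y_{PQ}),\qquad\alpha'=2\beta NJ\alpha.$$
Choose $\alpha$ so that $\rho_*:=\alpha'\beta(JN^2+1)$ equals $\omega/3$. Let $y^{(c)}$ be the preimage of $(\rho_*,2\varphi hx^{(c)})$.

**Types.** A type $t$ has a probability $\pi_t$, a scalar $\rho_t$ and a matrix $A_t$:

| $t$ | $\pi_t$ | $\rho_t$ | $A_t$ |
|---|---|---|---|
| blank | $1/2$ | $0$ | $0$ |
| $(c,\nu)$ | $1/(\beta N)-\varphi\lambda_\nu(y^{(c)})$ | $\rho_c(\nu)$ | $A(\nu)$ |
| $(c,*)$ | $\varphi$ | $\rho_*$ | $2\varphi hx^{(c)}$ |

The types of each active color have total probability $1/\beta$. Since $\varphi=\sqrt{\gamma D^3/n}$,
$$\varphi\,|\lambda_\nu(y^{(c)})|\le\mathrm{poly}(D)\,\varphi\,(\varphi/\omega)^J\le\mathrm{poly}(D)\,n^{-1/(2J+2)}\le\frac1{2\beta N}.$$
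So these probabilities are valid. Define
$$X_{ij}=\rho_{t_i}+\rho_{t_j}+\mathbf 1(t_i=t_j)\,A_{t_i}(P,Q)/\pi_{t_i}.$$
The top vertices in a group of color $c$ are those of type $(c,*)$. The side information reveals the type of each vertex whose type belongs to an untested color.

**Monotonicity.** Order the rows of a group by $\rho$, with top rows last. Distinct values of $\rho$ differ by at least $\alpha'$. The last term of $X_{ij}$ is nonnegative, and is at most $\alpha'$ for the types $(c,\nu)$. For starred types, it vanishes unless the row is a top row. So the rows form a chain, and so do the columns.

**Cumulants.** The weak terms are at most $\omega$, so (11) holds.

Consider a moment indexed by a forest with at most $J$ edges, and expand each $X_e$ into its three terms. The edges that take the last term form subtrees, on each of which all vertices share a type. A subtree has one more vertex than it has edges. So, up to a normalization independent of $x$, every nontrivial factor has the form
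$$\sum_t\pi_tf(\rho_t,A_t),\qquad\deg f\le J,$$
where $t$ ranges over the types of the tested color $c$. By interpolation, this sum equals $(\beta N)^{-1}\sum_\nu f(\rho_c(\nu),A(\nu))$. It is the same for every $x$ and under $\mathbb Q$.

Thus $\delta_x$ vanishes on trees with at most $J$ edges, and Lemma D.2 applies. Finally, $n(h/2)^{-5/2+\epsilon}=o(\gamma nD^{5/2})$, so Lemma D.1 applies. ∎

### D.3 Part (b)

Take $J=3$, $\varphi=\beta^{-6}$ and $m=\lfloor\beta^{76/5-\eta}\rfloor$, with $\eta=\epsilon$. Then $\gamma=\Theta(\beta^{-4/5-\eta})$, which meets the conditions of Lemma D.2.

**Types.** A type is a pair $(\xi,t)$ with independent components. The sign $\xi$ is uniform. The position $t$ equals $*$ with probability $\varphi$, and each of $1,\dots,2D$ with probability $\pi=(1-\varphi)/(2D)$. Top vertices have type $(+,*)$. The side information reveals all types in groups that are not free.

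Define
$$a=5h\beta^{-9},\qquad b=\beta a+\frac{h^2\varphi^3}{2\pi a},\qquad\sigma=\frac{2\pi\beta a^2}{h\varphi^2}=25(1-\varphi)h\theta\varphi.$$
Note that $4Da+b=(20.2+o(1))h\theta\varphi\le\sigma$.

Let $\bar x=\sum_cx^{(c)}$, and for $t\in[2D]$ and $q\in[D]$ put
$$g_Q(t)=2at+b\,\mathbf 1(t\ge2Q),\qquad\psi_P(2q-1)=a\bar x_{Pq},\qquad\psi_P(2q)=-a\bar x_{Pq}.$$
Set $g_Q(*)=\sigma$ and $\psi_P(*)=0$. Define $\psi'_Q$ in the same way from $\bar x^\top$. Finally, let
$$X_{ij}=\xi_ig_Q(t_i)+\xi_jg_P(t_j)+\bar x_{PQ}\Big(\xi_i\psi_P(t_i)+\xi_j\psi'_Q(t_j)+h(\xi_i+\xi_j)\mathbf 1(t_i=t_j=*)\Big).$$

**Monotonicity.** The function $g_Q+\bar x_{PQ}\psi_P$ is nonnegative and nondecreasing along $1,\dots,2D,*$. So the rows of a group form a chain in the order
$$(-,*),\ (-,2D),\ \dots,\ (-,1),\ (+,1),\ \dots,\ (+,2D),\ (+,*).$$
The same holds for columns.

**Small trees.** Flipping all hidden signs negates the random part of $X$, so odd cumulants vanish. It remains to consider two edges $ij,ij'$ at a marked row $i$ in group $P$; columns are symmetric.

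Put $\tilde\psi=\psi_P+h\varphi\mathbf 1_*$. Given the type of $i$, the variables $X_{ij}$ and $X_{ij'}$ are independent, and $X_{ij}$ has mean $\xi_i(g_Q+x_{PQ}\tilde\psi)(t_i)$. By the choice of $\sigma$ and $b$,
$$\mathbb E\,\tilde\psi g_Q=-\pi a(2a\beta+bx_{PQ})+h\varphi^2\sigma=-\pi ab\,x_{PQ},$$
$$\mathbb E\,\tilde\psi^2=2\beta\pi a^2+h^2\varphi^3=2\pi ab.$$
The covariance therefore differs from its value under $\mathbb Q$ by
$$x_{PQ}\,\mathbb E\tilde\psi g_{Q'}+x_{PQ'}\,\mathbb E\tilde\psi g_Q+x_{PQ}x_{PQ'}\,\mathbb E\tilde\psi^2=0.$$

**The bound (11).** Products containing only $g$-terms cancel in $\delta_x(T)$. Any other product of weak terms is at most $\sigma^e$. This suffices when $T$ has at least as many edges as vertices.

Now let $T$ be a tree, with $v_0\ge2$ marked vertices. Since $\varphi=\theta^6$,
$$u_x(T)=(\theta\varphi/D)^e\,\theta^{7-v_0}.$$
So we need to improve on $\sigma^e$ by a factor $\theta^5$ if $v_0=2$, and by $\theta^4$ if $v_0\ge3$.

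Each $\psi$-term has size $O(\theta^2\sigma)$. Two such terms give the factor $\theta^4$, and force $v_0\ge3$.

Suppose instead that there is exactly one, say at a row in group $P$. Let $Q_1,\dots,Q_s$ index the $g$-terms of that row in the same moment. Pairing the positions $2q-1$ and $2q$ gives
$$\Big|\mathbb E\,\psi_P\prod_{l=1}^sg_{Q_l}\Big|\le\pi a\sigma^{s-1}\sum_l(2a\beta+bx_{PQ_l})=O\Big(\sigma^{s+1}\theta^4\sum_l(\theta+x_{PQ_l})\Big).$$
If every $x_{PQ_l}$ is zero, we gain $O(e\theta^5)$. Otherwise $v_0\ge3$, and we gain $O(e\theta^4)$. So (11) holds, and Lemma D.2 applies.

Finally, $n\le\beta^{86/5}$. So an estimator with squared error $n^{87/86-\epsilon}$ has
$$\mathbb EN_{h/2}=O\big(D^2n^{1-\epsilon}\beta^{1/5}\big)=o(\gamma nD^{5/2}),$$
and Lemma D.1 applies. ∎
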